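# Limits of Tuning SVRG for Non-Strongly-Convex or Sum-of-Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Yuan showed that suitable epoch lengths and step lengths extend SVRG to non-strongly convex and sum-of-non-convex objectives. They also proposed a rule that ends epochs automatically, and asked for its complexity. We show that this rule can fail to converge, even on a well-conditioned problem in dimension four.

More generally, we prove lower bounds against every tuning rule for SVRG, including rules that know the objective and observe the whole run. The bounds show that `SVRG++` is optimal at its step length, and they locate the threshold below which non-convex components cost nothing. For non-strongly convex objectives, a schedule fixed in advance matches them up to constant factors at every sufficiently small step length.

## 1 Introduction

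A convergence theorem usually fixes the parameters of a method before the run starts. Implementations often do otherwise: they monitor the run and adjust the parameters as they go. A bad example for one schedule says little about such implementations, because an adaptive rule may notice the trouble and react. To learn the limits of a method, one needs examples that remain hard whatever the reaction is.

In this paper, we construct such examples for the SVRG method of Johnson and Zhang [10]. The problem is

$$\min_{x}\Big\{F(x)=f(x)+\Psi(x)=\frac1n\sum_{i=1}^n f_i(x)+\Psi(x)\Big\},\tag{1.1}$$

where $f$ and $\Psi$ are convex and the curvature of each $f_i$ lies in $[-l,L]$. The initial point $x^\phi$ is within distance $R$ of a minimizer $x^*$, its error is at most $\Delta$, and the target error is $\varepsilon$. All our examples have $\Psi=0$.

**Background of SVRG.** Each epoch of SVRG computes the full gradient at a snapshot $\tilde x$, and then makes steps

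$$x\leftarrow x-\eta\big(\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x)\big)\tag{1.2}$$

with random indices $i$. A run with $S$ epochs and $T$ steps costs $nS+T$ gradients, up to a factor of two. A *tuning rule* chooses the step lengths, decides when each epoch ends, and averages past iterates to form snapshots and starting points. We give the rule complete knowledge of the objective and of the past.

**Non-Strongly Convex Objectives.** For convex $f_i$, the method `SVRG++` of Allen-Zhu and Yuan [1] uses $\eta=1/(7L)$ and doubles its epochs. It needs $O(n\log\frac{LR^2}{\varepsilon}+\frac{LR^2}\varepsilon)$ gradients.

We construct an example on which $S$ epochs leave an error of at least $\Omega(LR^2)\cdot(c\eta L)^{2S}$, where $c>0$ is an absolute constant. This holds however long the epochs are, however the iterates are averaged, and for every sequence of indices. It follows that no rule improves on `SVRG++` at its step length.

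**Automatic Epochs.** Section 4.1 of [1] introduces `SVRG_Auto_Epoch`, which ends an epoch when a running variance estimate exceeds half of the previous epoch's average. It performs well in their experiments, and its complexity is left as an open question.

We answer the question negatively. Unless the step length is $O(1/(nL))$, the third epoch never ends on our example, and the error stays bounded away from zero. With step length $O(1/(nL))$, the method is no faster than gradient descent in the worst case.

**Sum-of-Non-Convex Objectives.** For $\sigma$-strongly convex $f$, the bound in [1] is $O((n+\frac L\sigma+\frac{Ll}{\sigma^2})\log\frac\Delta\varepsilon)$, so non-convexity $l=O(\sigma)$ is free. Allen-Zhu [2] later gave an analysis for $l\ge L$ that replaces $Ll/\sigma^2$ by $\sqrt{nLl}/\sigma$. We prove that every tuning rule needs

$$\Omega\Big(\frac{\sqrt{nLl}}{\sigma}\log\frac\Delta\varepsilon\Big)$$

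gradients when $n\le cLl/\sigma^2$, even if it adapts the step length at every iteration. Together with our upper bound, this shows that non-convexity is free exactly when $l=O(n\sigma^2/L+L/n)$. The threshold $O(\sigma)$ of [1] is therefore sharp precisely when $n$ is of order $L/\sigma$.

Without strong convexity, we show that the best gradient complexity at a fixed step length $\eta\le 1/(64\max\{L,l\})$ is

$$\Theta\Big(n+n\,\frac{\log(LR^2/\varepsilon)}{\log(1/\eta L)}+\frac{R^2}{\eta\varepsilon}+\frac{n\eta LlR^2}{\varepsilon}\Big).\tag{1.3}$$

Geometrically growing epochs with a cap attain this bound. Thus, once the parameters of the class are known, choosing epochs adaptively gains only a constant factor in the worst case.

**Roadmap.** Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 state the lower bounds, Section 6 gives the matching schedule, and Section 7 combines them. Proofs are in the appendix.

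## 2 Other Related Work

Oracle lower bounds are known for sums of convex functions [16] and, for linear-span methods under average smoothness, for convex sums of non-convex functions [17]. Peng, Tang and Jia [13] treat non-convex and Polyak–Łojasiewicz objectives under individual smoothness. Oracle bounds cannot give our results, because accelerated methods such as Katyusha X [2] beat the rates that we prove optimal for SVRG.

Closer to our question are the lower bounds for *oblivious* methods, whose parameters do not react to the run [3, 4]. Hannah et al. [8] showed that when $n\gg L/\sigma$, SVRG with a small step length beats $n\log(1/\varepsilon)$ by a logarithmic factor, and that this is optimal among oblivious methods. Carmon et al. [5] reach error $O(LR^2/n)$ in $O(\log\log n)$ epochs by starting from very short steps. Some dependence on the smallest step length in Theorem 4.1 is therefore unavoidable.

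Counterexamples are known for SVRG with Armijo steps [7] and with Polyak steps [9]. We know of no earlier analysis of `SVRG_Auto_Epoch`, and of no lower bound at these rates against all adaptive rules.

Several of our ingredients have precedents:

- Constant-step SGD is biased on non-quadratic objectives [6]. Section 4 forces such a bias on every sample path.
- Negative powers of the norm are classical tools for proving instability of stochastic systems [11] and transience of controlled random walks [14].
- Our upper bound combines the telescoping of [1] with the control of the distance to the snapshot in [2]. Capped growing epochs appear in [15].

## 3 Notations

We write $\|\cdot\|$ for the Euclidean norm. Following [1], $f_i$ is *$L$-upper and $l$-lower smooth* if

$$-\tfrac l2\|y-x\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\tfrac L2\|y-x\|^2\qquad\forall x,y.$$

Let $M=\max\{L,l\}$, which is a Lipschitz constant of every $\nabla f_i$. We assume $n\ge2$ and $0\le l\le nL$. The last inequality loses nothing, since convexity of $f$ makes every $f_i$ $nL$-lower smooth. Except in Section 6 and its proof, $\Psi=0$.

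**Definition 3.1.** At any moment, the *hull* is the convex hull of $x^\phi$ and all iterates so far. A *tuning rule* runs SVRG as follows.

- To begin an epoch, it picks a snapshot and a starting point in the hull.
- Before each step, it either ends the epoch or picks a step length in $(0,1/M]$. In the latter case a fresh uniform index is drawn and (1.2) is applied.
- When it halts, it outputs a point of the hull.

Its decisions may depend in any measurable way on $f_1,\dots,f_n$, on the past, and on private randomness. The rule *reaches error $\varepsilon$* if it halts almost surely and $\mathbb E F(\text{output})-F(x^*)\le\varepsilon$. Its *cost* is $\mathbb E[nS+T]$.

The model covers all the algorithms of [1], last-iterate and random snapshots, and random epoch lengths. It excludes momentum, mini-batches, importance weights, and steps longer than $1/M$. Our absolute constants are far from optimized.

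**Fact 3.2.** *Let $\sigma\le L/2$, let every $f_i(x)=\frac\sigma2x^2$, and let $F(x^\phi)=\Delta$. A rule with steps at most $\eta\le1/L$ that reaches error $\varepsilon$ has $\mathbb ET\ge\frac1{4\eta\sigma}\log\frac\Delta\varepsilon$.*

Indeed, the output has error at least $\Delta(1-\eta\sigma)^{2T}\ge\Delta e^{-4\eta\sigma T}$, and Jensen's inequality applies.

Both of our examples use the function $\omega(v,y)$, defined as the squared distance from $(v,y)\in\mathbb R\times\mathbb R^j$ to the cone $\{\|y\|\le v\}$. It is convex, its gradient is $2$-Lipschitz, and $\nabla\omega(0)=0$. For $v\ge0$ it equals $\frac12(\|y\|-v)_+^2$, so

$$\partial_v\omega=-(\|y\|-v)_+,\qquad\nabla_y\omega=\kappa y,\tag{3.1}$$

where $\kappa\in[0,1]$, and $\kappa=0$ if $\|y\|\le v$.

## 4 A Lower Bound for Convex Components

Our first example limits how much one full gradient can help.

**Theorem 4.1.** *Let $0<\eta\le1/L$, $R>0$ and $d\in\{0,1,2,\dots\}$. There are convex $L$-smooth functions $f_1,\dots,f_n$ on $\mathbb R^{d+1}$, with $f$ being $\frac L5$-strongly convex and $\|x^\phi-x^*\|=R$, that have the following property. For every rule with steps in $[\eta,1/L]$, every sequence of indices and every $S\le d$, each point $x$ of the hull during the first $S$ epochs satisfies*

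$$F(x)-F(x^*)\ge\frac{LR^2}{11}\big(10^{-6}\eta L\big)^{2S}.$$

At $\eta=1/(7L)$, any rule therefore needs $\Omega(\log\frac{LR^2}\varepsilon)$ full gradients in the worst case. Fact 3.2 supplies the other term in the complexity of `SVRG++`.

The theorem also shows what doubling gives up. In $T$ steps, `SVRG++` begins only $O(\log T)$ epochs. Its worst-case error is thus at least $LR^2\,T^{-O(1)}$ even at condition number $5$.

**High-Level Techniques.** The example is a chain of coordinates. Each coordinate is noiseless while it and its snapshot value are above a threshold. If it falls well below the threshold while the snapshot is still above, then every step kicks it, so it cannot rest at zero.

The function $\omega$ converts kicks of either sign into a positive force on the next coordinate. This holds the next coordinate above its own, smaller threshold. The resulting invariant is a polyhedron, so averaging cannot break it, and each epoch releases at most one coordinate.

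### 4.1 Automatic Epochs

We recall `SVRG_Auto_Epoch` from [1, Section 4.1]. Each epoch starts at the last iterate of the previous epoch and uses that epoch's average as its snapshot. Each step records $\mathtt{diff}=\|\nabla f_i(x)-\nabla f_i(\tilde x)\|^2$.

The first two epochs have lengths $n/4$ and $n/2$. A later epoch ends once the average of its last $n/4$ records exceeds half of the average record of the previous epoch. (The formula in [1] omits the normalization of the window average. We follow the accompanying text.)

**Theorem 4.2.** *Let $4\mid n$ and $2\cdot10^6/(nL)\le\eta\le1/L$, and take the example of Theorem 4.1 with $d=3$. For every constant step length in $[\eta,1/L]$ and every sequence of indices, the third epoch of `SVRG_Auto_Epoch` never ends. Consequently, all iterates and all their averages have error at least $\frac{LR^2}{11}(10^{-6}\eta L)^6$.*

The reason is that the second epoch produces a much better snapshot than the first. The variance never climbs back to half of its earlier level, so this snapshot is kept forever.

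For step lengths below the stated range, Fact 3.2 with $\Delta=4\varepsilon$ and $\sigma=8\varepsilon/R^2$ gives $\mathbb ET=\Omega(nLR^2/\varepsilon)$. Both theorems are proved in Appendix A.

## 5 A Lower Bound for Sum-of-Non-Convex Objectives

Our second example covers small and large lower smoothness at once.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $L,l,\sigma,\Delta>0$, $\varepsilon\le\Delta/4$ and $n\ge C\max\{L/l,\,l/L\}$. In each case below there are $L$-upper and $l$-lower smooth $f_1,\dots,f_n$ on $\mathbb R^{18}$, with $f$ being $\sigma$-strongly convex and $F(x^\phi)-F(x^*)=\Delta$, for which the stated bound holds.*

*(a) Let $k\ge1$ be an integer with $l/L\le k\le cLl/\sigma^2$. Every rule that reaches error $\varepsilon$ has*

$$\mathbb E[kS+T]\ge c\,\frac{\sqrt{kLl}}\sigma\log\frac\Delta\varepsilon.$$

*(b) Let $C\sigma/(Ll)\le\eta\le1/M$. Every rule with steps at least $\eta$ that reaches error $\varepsilon$ has*

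$$\mathbb ES\ge c\,\frac{\eta Ll}\sigma\log\frac\Delta\varepsilon.$$

Taking $k=n$ bounds the cost. Other values of $k$ give a trade-off between full and stochastic gradients.

For instance, Theorems 5.1 and 6.1 of [1] use $S\le K\log\frac\Delta\varepsilon$ epochs for a constant $K\ge1$. If $k=\lfloor c^2Ll/(4K^2\sigma^2)\rfloor$ is admissible, part (a) shows that every rule with so few epochs needs $\Omega(\frac{Ll}{\sigma^2}\log\frac\Delta\varepsilon)$ steps. The term $Ll/\sigma^2$ in those theorems can thus be reduced only by computing more full gradients.

**High-Level Techniques.** Showing that a second moment grows would not be enough. Such growth may come from rare events, and an adaptive rule can end the epoch when one occurs. We instead use noise that is nearly perpendicular to $x-\tilde x$, so that $x$ leaves the snapshot on typical paths.

The rule could still cancel this displacement by averaging. We therefore add a coordinate $v>0$ that records the size of the displacement through $\omega$. The same coordinate keeps the noisy ones moving, so the noise cannot be switched off.

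Real progress is measured by a slow coordinate $u>0$. Unless the rule pays for many steps or a new snapshot, a small decrease of $u$ is likely to multiply $v$ by a large constant. A weighted sum of $\log u$ and $\log v$ captures this exchange. It is concave, so averaging cannot take it below its earlier minimum. The proof is in Appendix B.

## 6 A Matching Schedule

In this section we allow a convex term $\Psi$ and use the proximal form of (1.2). Fix $\eta\le1/(64M)$ and positive integers $m_1\le\bar m$ and $T$. Let $\gamma=\lfloor1/(32\eta L)\rfloor\ge2$.

**Algorithm 1** (capped geometric epochs).

1. Start at $x_0=x^\phi$ with snapshot $x^\phi$.
2. Use epoch lengths $m_1$ and $m_{s+1}=\min\{\gamma m_s,\bar m\}$. Each epoch continues from the last iterate.
3. After an epoch, take as the new snapshot the average of the points from which its steps were made.
4. After $T$ steps in total, return $\bar x=\frac1T\sum_{t<T}x_t$.

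**Theorem 6.1.** *If $100\,\eta^2Ll\,\bar m\le1$, then Algorithm 1 satisfies*

$$\mathbb EF(\bar x)-F(x^*)\le\frac2T\Big(m_1\Delta+\frac{R^2}\eta\Big).$$

The proof, in Appendix C, uses one variance bound that holds for all $l\ge0$.

**Lemma 6.2.** $\ \mathbb E_i\|\nabla f_i(x)-\nabla f_i(\tilde x)\|^2\le4L\big(F(x)+F(\tilde x)-2F(x^*)\big)+Ll\|x-\tilde x\|^2.$

## 7 The Complexity of Optimally Tuned SVRG

The *optimal cost* on a class of problems is the supremum, over its instances, of the least cost at which a rule reaches error $\varepsilon$. The rule may depend on the instance. All upper bounds below are attained by schedules that depend only on the parameters of the class.

**Theorem 7.1.** *Consider convex $f$ with $\|x^\phi-x^*\|\le R$, and let $\varepsilon\le LR^2/100$.*

*(a) At a fixed step length $\eta\le1/(64M)$, the optimal cost is (1.3).*

*(b) With adaptive step lengths, the optimal cost is $\Omega\big(n+(L+\sqrt{nLl})R^2/\varepsilon\big)$. This is tight if $l\ge L/\sqrt n$. For every $l$, it is tight up to an additive $O(n\log\frac{LR^2}\varepsilon)$.*

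*Consider next $\sigma$-strongly convex $f$ with $\sigma\le L/5$ and initial error at most $\Delta$, and let $\varepsilon\le\Delta/100$.*

*(c) If $l\le L$ and the step length is $1/(64L)$, the optimal cost is $\Theta\big((n+\frac{L+nl}\sigma)\log\frac\Delta\varepsilon\big)$.*

*(d) With adaptive step lengths, the optimal cost is $O\big((n+\frac{L+\sqrt{nLl}}\sigma)\log\frac\Delta\varepsilon\big)$. This is tight if $n\le cLl/\sigma^2$.*

Part (d) gives the threshold announced in the introduction. Write $l=K(n\sigma^2/L+L/n)$, so that $\sqrt{nLl}/\sigma=\Theta(\sqrt K\,(n+L/\sigma))$. For bounded $K$, the usual bound $O((n+\frac L\sigma)\log\frac\Delta\varepsilon)$ for convex components survives. For large $K$, the condition in (d) holds, and every rule exceeds that bound by a factor $\Omega(\sqrt K)$.

# Appendix

## A Analysis for Section 4

Write $x=(x_{[0]},\dots,x_{[d]})$. Let $Y_j(x)=(2^{p-j}x_{[p]})_{p<j}$ and $r_j(x)=\|Y_j(x)\|$, with $r_0=0$. Thus $4r_{j+1}^2=x_{[j]}^2+r_j^2$.

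Put $q=10^{-6}\eta L$ and $\delta=1/100$. Let $H_j$ be the Huber function with $H_j(0)=0$ whose derivative $H_j'(z)$ is $z$ clipped to $[-q^j,q^j]$. Choose $\chi_1,\dots,\chi_n$ with sum zero and $\frac12\le|\chi_i|\le1$, which is possible for all $n\ge2$. Define

$$g(x)=\frac12\|x\|^2+\sum_{j=1}^d\omega\big(x_{[j]},Y_j(x)\big),\qquad H(x)=\sum_{j=0}^dH_j(x_{[j]}),\qquad f_i=\frac L5\big(g+\delta\chi_iH\big).$$

Since $\sum_j(x_{[j]}^2+r_j^2)\le\frac43\|x\|^2$, the function $g$ is $1$-strongly convex and $\frac{11}3$-smooth. Hence $g+\delta\chi_iH$ is $0.99$-strongly convex and $4$-smooth, with minimizer $0$. Also $f=\frac L5g$ and $x^*=0$.

Let $\alpha=\eta L/5$. A step of length $\eta_t$, with $\alpha_t=\eta_tL/5\in[\alpha,\frac15]$, takes $x$ to the point $x'$ given by

$$x'_{[j]}=x_{[j]}-\alpha_t\,\partial_jg(x)-\alpha_t\delta\chi_i\big(H_j'(x_{[j]})-H_j'(\tilde x_{[j]})\big).\tag{A.1}$$

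**Lemma A.1.** *Suppose $x_{[p]}\ge0$ for all $p>j$. If $j<d$, then $|\partial_jg(x)|\le7r_{j+1}(x)$. If $j\ge1$ and $x_{[j]}\ge0$, then $\partial_jg(x)\le3x_{[j]}-r_j(x)$.*

*Proof.* By (3.1), the $p$-th cone term for $p>j$ contributes $\kappa_p4^{j-p}x_{[j]}$ to $\partial_jg$, where $\kappa_p\in[0,1]$. Therefore

$$\partial_jg=(1+\kappa)x_{[j]}+\partial_v\omega(x_{[j]},Y_j)\quad\text{for some }\kappa\in[0,\tfrac13],$$

with the last term absent if $j=0$. The first claim follows from $|x_{[j]}|\le2r_{j+1}$ and $|\partial_v\omega|\le2(x_{[j]}^2+r_j^2)^{1/2}=4r_{j+1}$. The second follows from $\partial_v\omega\le x_{[j]}-r_j$. □

Define the polyhedra

$$P_s=\{x:\ x_{[j]}\ge6^{s-j}q^s\ \text{ for all }j\ge s\}.$$

Since $q\le1/6$, we have $P_s\subseteq P_{s+1}$, and every $x\in P_s$ has $x_{[j]}\ge q^j$ for $j\ge s$.

**Lemma A.2.** *Let $s<d$. If the snapshot and the starting point of an epoch lie in $P_s$, then all its iterates lie in $P_{s+1}$.*

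*Proof.* Consider a step from $x\in P_{s+1}$. For $j\ge s+1$, both Huber derivatives in (A.1) equal $q^j$. Lemma A.1 then gives

$$x'_{[j]}\ge(1-3\alpha_t)x_{[j]}+\alpha_tr_j(x).\tag{A.2}$$

For $j\ge s+2$ we have $r_j\ge x_{[j-1]}/2\ge3\cdot6^{s+1-j}q^{s+1}$. So the step preserves all constraints of $P_{s+1}$ with $j\ge s+2$.

Let $b=3q^{s+1}$, and call $x$ *safe* if $x\in P_{s+1}$ and $x_{[s+1]}\ge b$. The starting point is safe because $q^s/6\ge b$. It suffices to show that, after a safe iterate $x$, the next iterate $x'$ lies in $P_{s+1}$, and either $x'$ is safe or the following iterate $x''$ (if there is one) is safe.

By (A.2), $x'_{[s+1]}\ge(1-3\alpha_t)b\ge q^{s+1}$, so $x'\in P_{s+1}$. If $r_{s+1}(x)\ge3b$, then (A.2) also shows that $x'$ is safe.

Otherwise $|x_{[s]}|\le6b\le q^s/2$, and $|\partial_sg(x)|\le21b$ by Lemma A.1. Since $\tilde x_{[s]}\ge q^s$, the last term of (A.1) for $j=s$ has absolute value at least $\alpha_tq^s/400\ge23b\,\alpha_t/\alpha$. Hence

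$$2r_{s+1}(x')\ge|x'_{[s]}|\ge23b\frac{\alpha_t}\alpha-6b-\frac{21b}5\ge6b+6b\frac{\alpha_t}\alpha.$$

Apply (A.2) to the next step, whose parameter is $\alpha_{t+1}\ge\alpha$:

$$x''_{[s+1]}\ge(1-3\alpha_{t+1})(1-3\alpha_t)b+3b\alpha_{t+1}+3b\alpha_t\ge b.$$

So $x''$ is safe. □

*Proof of Theorem 4.1.* Start from $x^\phi_{[j]}=6^{-j}$, which lies in $P_0$. Each $P_s$ is convex. By Lemma A.2 and induction, the hull lies in $P_S$ during the first $S$ epochs. There,

$$F(x)-F(x^*)\ge\frac L{10}q^{2S}\ge\frac L{11}\|x^\phi\|^2q^{2S},$$

because $\|x^\phi\|^2\le36/35$. Finally, replace $f_i(x)$ by $a^2f_i(x/a)$ and $x^\phi$ by $ax^\phi$, where $a=R/\|x^\phi\|$. This rescales the run and preserves all curvature bounds. □

*Proof of Theorem 4.2.* The stopping test is invariant under scaling. We may therefore work with the components $\varphi_i=g+\delta\chi_iH$ and a constant step $\beta\in[\alpha,\frac15]$. A step reads $x'=x-\beta\nabla\varphi_i(x)+\beta\delta\chi_i\nabla H(\tilde x)$, so $\|x'\|\le(1-\beta/2)\|x\|+\beta\delta\|\tilde x\|$. Within any epoch it follows that

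$$\|x_t\|\le(1-\beta/2)^{t-t'}\|x_{t'}\|+2\delta\|\tilde x\|\qquad(t\ge t').\tag{A.3}$$

Let $x_0,\dots,x_m$, with $m=n/2$, be the iterates of the second epoch, and let $\tilde x$ be its snapshot. Define $U,Q\ge0$ and $\zeta$ by

$$U^2=\frac1m\sum_{t<m}\|x_t\|^2,\qquad Q^2=\frac1m\sum_{t<m}\|x_t-\tilde x\|^2,\qquad\zeta=\delta U+2\delta\|\tilde x\|.$$

The assumption on $\eta$ gives $4/\sqrt{\beta m}\le\delta$. We claim that

$$\frac1m\sum_{t=0}^m\|x_t\|\le\zeta\qquad\text{and}\qquad\|x_m\|\le\zeta.\tag{A.4}$$

Let $p=\lceil1/\beta\rceil\le2/\beta\le m$. By Cauchy–Schwarz, $\sum_{t<p}\|x_t\|\le U\sqrt{2m/\beta}$. Some $t'<p$ has $\|x_{t'}\|\le U\sqrt{\beta m}$, and (A.3) then gives $\sum_{t=p}^m\|x_t\|\le2U\sqrt{m/\beta}+2\delta m\|\tilde x\|$. This proves the first bound. For the second, take $t=m$ in (A.3) and average over $t'<m$. Cauchy–Schwarz gives $\|x_m\|\le U\sqrt{2/(\beta m)}+2\delta\|\tilde x\|\le\zeta$.

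The triangle inequality and (A.4) give $U\le Q+\|\tilde x\|$ and $\|\tilde x\|\le Q+\zeta$. Thus $\zeta\le4\delta Q+3\delta\zeta$, so $\zeta\le Q/20$.

By (A.4), the snapshot and the starting point of the third epoch have norm at most $\zeta$. By (A.3), all iterates of that epoch stay within $3\zeta$ of its snapshot. Each of its records is therefore at most $16(3\zeta)^2\le0.36Q^2$.

On the other hand, strong convexity of the $\varphi_i$ makes the average record of the second epoch at least $0.98Q^2$. So the test never fires. The error bound is Theorem 4.1 with $S=3$. □

## B Analysis for Section 5

We first construct the noise.

**Lemma B.1.** *Let $\mu=\min\{L,l\}>0$ and $n\ge2^{16}M/\mu$. There are symmetric $16\times16$ matrices $N_1,\dots,N_n$ with sum zero, spectra in $[-l,L/2]$ and norms at most $M/11$, such that for all $w\ne0$ and $0<\eta\le1/M$,*

$$\mathbb E_i\frac1{\|w-\eta N_iw\|}\le\frac{\exp(-c_1\eta^2Ll)}{\|w\|},\qquad c_1=\frac1{42000}.$$

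*Proof.* Choose $p\in[\frac\mu{2M},\frac\mu M]$ so that $pn$ is a multiple of $2^{16}$. Let $a_1,\dots,a_{pn}$ run equally often through the unit vectors $\{\pm\frac14\}^{16}$, and let the remaining $a_i$ be zero. Set

$$N_i=\pm\frac M{11}\Big(a_ia_i^\top-\frac p{16}I\Big),$$

with the plus sign if $l\le L$ and the minus sign otherwise. The claims about the sum, spectra and norms are immediate.

By homogeneity let $\|w\|=1$, and put $X=\eta N_iw$. We have $\mathbb E\langle a_i,w\rangle^2=p/16$ and $\mathbb E\langle a_i,w\rangle^4\le3p/256$. Hence

$$\mathbb E\|X\|^2\ge\Big(\frac{\eta M}{11}\Big)^2\frac{15p}{256}\ge\frac{\eta^2Ll}{4200},\qquad\mathbb E\langle w,X\rangle^2\le\frac15\,\mathbb E\|X\|^2.$$

Expand $1/\|w-X\|$ in Legendre polynomials, which are bounded by $1$ on $[-1,1]$:

$$\frac1{\|w-X\|}\le1+\langle w,X\rangle+\frac{3\langle w,X\rangle^2-\|X\|^2}2+\frac{\|X\|^3}{1-\|X\|}.$$

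The last term is at most $\|X\|^2/10$ because $\|X\|\le1/11$. Since $\mathbb EX=0$, the expectation is at most $1-\mathbb E\|X\|^2/10$. □

**The example.** Let $c_0\le1/400$ be a small absolute constant, to be fixed in Lemma B.2. For an integer $k\ge\max\{1,l/L\}$ put

$$\lambda=\sqrt{c_0Ll/k}\le L/8,$$

and assume $\lambda\ge2\sigma$. For $x=(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^{16}$ and a fixed unit vector $\mathbf e\in\mathbb R^{16}$, define

$$h(v,y)=\frac{v^2+\|y\|^2-v\langle\mathbf e,y\rangle}2+\omega(v,y),\qquad f_i(x)=\frac\sigma2u^2+\lambda h(v,y)+\frac12y^\top N_iy.$$

The function $h$ is $\frac12$-strongly convex and $4$-smooth, with minimum $h(0)=0$. So $f$ is $\sigma$-strongly convex, $x^*=0$, and each $f_i$ is $L$-upper and $l$-lower smooth. We start from $x^\phi=(\sqrt{\Delta/\sigma},\sqrt{\Delta/\lambda},0)$, where $F=\Delta$.

Let $\tilde y$ be the $y$-part of the snapshot. Put $w_t=y_t-\tilde y$ and $\alpha_t=\lambda\eta_t\le\sqrt{c_0}$. A step gives $u_{t+1}=(1-\sigma\eta_t)u_t$ and

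$$w_{t+1}=(I-\eta_tN_i)w_t-\alpha_t\nabla_yh(v_t,y_t),\qquad v_{t+1}=v_t-\alpha_t\partial_vh(v_t,y_t).\tag{B.1}$$

For $v\ge0$, (3.1) gives $\partial_vh\le2v-\|y\|/2$, and so

$$v_{t+1}\ge(1-2\alpha_t)v_t+\alpha_t\|y_t\|/2.\tag{B.2}$$

In particular, $u$ and $v$ are positive throughout the hull.

Cut each epoch into consecutive *blocks*. A block ends as soon as its $\alpha_t$ sum to at least $1$, or it has $k$ steps, or the epoch ends. It is *complete* if its $\alpha_t$ sum to at least $1$. It is *bad* if it is complete and multiplies $v$ by less than $e^5$. Over any part of a block,

$$\prod_t(1-2\alpha_t)\ge e^{-3},\qquad\prod_t(1-\sigma\eta_t)\ge e^{-2\sigma/\lambda}.\tag{B.3}$$

**Lemma B.2.** *If $c_0$ is small enough, then each block is bad with probability at most $1/4$, conditionally on the past.*

*Proof.* Number the iterates of the block $0,\dots,\tau$, and let $A_t=\sum_{j<t}\alpha_j$. The dynamics (B.1) are positively homogeneous in $(v,y,\tilde y)$. We may thus assume $v_0+r=1$, where $r=\|\tilde y\|$.

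By (B.2) and (B.3), a bad block has $v_t\le e^8$ throughout, and $\sum_{t<\tau}\alpha_t\|y_t\|\le2e^8$. With $B=10^4$, it therefore suffices to bound the probability of

$$\mathcal E=\Big\{A_\tau\ge1,\quad\max_{t\le\tau}v_t\le B,\quad\sum_{t<\tau}\alpha_t\|w_t\|\le B\Big\}.$$

For the analysis, also stop the block as soon as $v_t>B$. This does not change $\mathcal E$, and it ensures

$$\|\nabla h(v_t,y_t)\|\le4(2B+\|w_t\|)\qquad(t<\tau).\tag{B.4}$$

We will choose absolute constants in the order $\theta$, $K_0$, $K$, $c_0$. Constants hidden in $O(\cdot)$ depend only on $B$.

*Step 1: the iterate leaves the snapshot.* Let $\rho=\theta^3$ for a small $\theta>0$, and require $\sqrt{c_0}\le\rho/(12B)$. Let $\tau_1$ be the first $t$ with $\|w_t\|\ge\rho$, or $\tau$ if there is none. We show that $\mathbb EA_{\tau_1}=O(\theta)$. This is trivial if $\tau_1=0$, so assume otherwise.

For $t<\tau_1$, (B.1) and (B.4) give

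$$\|w_{t+1}\|\le3\rho,\qquad|v_{t+1}-v_t|\le12B\alpha_t\le\rho.$$

Put $b_t=\nabla_yh(v_t,\tilde y)$ and $G_t=-\langle w_t,b_t\rangle$. For $t\le\tau_1$ we have $\|b_t\|=O(1)$ and $|G_t|=O(\rho)$. Write $\mathbb E_t$ for the expectation over the index of step $t$. Then for $t<\tau_1$,

$$\mathbb E_t[G_{t+1}-G_t]\overset{①}{=}\alpha_t\langle\nabla_yh(v_t,y_t),b_t\rangle-\mathbb E_t\langle w_{t+1},b_{t+1}-b_t\rangle\overset{②}{\ge}\alpha_t\big(\|b_t\|^2-O(\rho)\big).$$

Here ① uses $\sum_iN_i=0$. Inequality ② uses the smoothness of $h$, which gives $\|\nabla_yh(v_t,y_t)-b_t\|\le4\rho$ and $\|b_{t+1}-b_t\|=O(\alpha_t)$.

Since $\tau_1\le k$ and $A_{\tau_1}\le2$, optional stopping yields $\mathbb E\sum_{t<\tau_1}\alpha_t\|b_t\|^2=O(\rho)$. So the steps with $\|b_t\|\ge\theta$ contribute $O(\theta)$ to $\mathbb EA_{\tau_1}$.

Now suppose that some $t<\tau_1$ has $\|b_t\|<\theta$. By (3.1), $b_t=(1+\kappa)\tilde y-\frac{v_t}2\mathbf e$, where $\kappa\ge0$, and $\kappa=0$ if $r\le v_t$. Thus $\|b_t\|\ge|r-v_t/2|$, and $v_t$ lies in the interval $J=(2r-2\theta,\,2r+2\theta)$. Since $v_t\ge e^{-3}(1-r)$, this forces $r\ge1/50$ when $\theta$ is small. In particular, $J$ lies above $3r/2+\rho$.

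Whenever $j<\tau_1$ and $v_j\ge3r/2$, we have $\|y_j\|\le r+\rho\le v_j$. Then $\partial_vh\ge v_j/2\ge1/100$, so $v$ decreases by at least $\alpha_j/100$. Once $v$ is below $3r/2$, it cannot exceed $3r/2+\rho$ before time $\tau_1$. Hence $v$ crosses $J$ at most once, and the steps that start in $J$ contribute at most $100(4\theta+\rho)$ to $A_{\tau_1}$.

This proves $\mathbb EA_{\tau_1}=O(\theta)$. By Markov's inequality, we can fix $\theta$ so that

$$\Pr[A_{\tau_1}>1/3]\le1/8.\tag{B.5}$$

*Step 2: the distance then grows.* Condition on the past at time $\tau_1$, and suppose $A_{\tau_1}\le1/3$ and $\tau_1<\tau$. (If $A_{\tau_1}\le1/3$ and $\tau_1=\tau$, then $\mathcal E$ fails.) Then $\|w_{\tau_1}\|\ge\rho$. Let $\tau_2$ be the first later time with $\|w_t\|<\rho/25$, or $\tau$ if there is none.

For $\tau_1\le t<\tau_2$, (B.4) gives $\|\nabla h\|\le K_0\|w_t\|$ with $K_0=4+200B/\rho$. Also $\|(I-\eta_tN_i)w_t\|\ge\frac{10}{11}\|w_t\|$. If $K_0\sqrt{c_0}\le1/4$, then (B.1) implies

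$$\|w_{t+1}\|\ge e^{-2K_0\alpha_t}\|(I-\eta_tN_i)w_t\|.$$

Fix $K$ with $\rho e^{K/3}/25\ge5B$, and require $c_0\le4c_1/(2K_0+K)^2$. Then

$$\mathbb E_t\frac{\|w_t\|}{\|w_{t+1}\|}\overset{③}{\le}\exp\Big(2K_0\alpha_t-\frac{c_1k}{c_0}\alpha_t^2\Big)\overset{④}{\le}\exp\Big(\frac1k-K\alpha_t\Big).$$

Here ③ is Lemma B.1 with $\eta_t^2Ll=k\alpha_t^2/c_0$, and ④ is the AM–GM inequality. Therefore

$$\|w_t\|^{-1}\exp\big(K(A_t-A_{\tau_1})-(t-\tau_1)/k\big),$$

stopped at $\tau_2$, is a nonnegative supermartingale with initial value at most $1/\rho$. By the maximal inequality, it stays at most $8/\rho$ with probability at least $7/8$. On that event, since $\tau\le k$,

$$\|w_t\|\ge\frac\rho{8e}\,e^{K(A_t-A_{\tau_1})}>\frac\rho{25}\qquad(\tau_1\le t\le\tau_2).$$

So $\tau_2=\tau$, and $\|w_t\|\ge5B$ whenever $A_t\ge2/3$. If $A_\tau\ge1$, the $\alpha_t$ of the steps with $A_t\ge2/3$ sum to at least $1/3-\sqrt{c_0}\ge1/4$. Then $\sum_{t<\tau}\alpha_t\|w_t\|>B$, and $\mathcal E$ fails. Together with (B.5), this gives $\Pr[\mathcal E]\le1/4$. □

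*Proof of Theorem 5.1.* Consider the concave function

$$\Phi(x)=\frac\lambda{2\sigma}\log u+\log v.$$

By (B.3), within a block $\Phi$ never falls more than $4$ below its initial value. A complete block that is not bad raises $\Phi$ by at least $5-1=4$. Let $Z_j=1$ if block $j$ is bad, and $Z_j=-1$ otherwise. In all cases, block $j$ lowers $\Phi$ by at most

$$4Z_j+8\cdot\mathbf 1[\text{block }j\text{ is incomplete}].$$

Consider epoch $s$, with $m_s$ steps. It has at most $1+m_s/k$ incomplete blocks. Let $X_s\ge0$ be the largest partial sum of its $Z_j$, including the empty sum.

By Lemma B.2, $\mathbb E[3^{Z_j}\mid\text{past}]\le\frac14\cdot3+\frac34\cdot\frac13=1$. The maximal inequality gives $\Pr[X_s\ge j]\le3^{-j}$, and hence $\mathbb EX_s\le1/2$, conditionally on the past at the start of the epoch.

During the epoch, $\Phi$ falls at most $4X_s+8(1+m_s/k)+4$ below its value at the starting point. By concavity, its value anywhere in the hull is at least its minimum over $x^\phi$ and the earlier iterates. Summing over the epochs,

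$$\mathbb E\big[\Phi(x^\phi)-\Phi(\text{output})\big]\le14\,\mathbb ES+\frac8k\,\mathbb ET.\tag{B.6}$$

On the other hand, $F\ge\frac\sigma2u^2+\frac\lambda4v^2$. If the rule reaches error $\varepsilon\le\Delta/4$, Jensen's inequality shows that the left side of (B.6) is at least

$$\frac\lambda{4\sigma}\log\frac\Delta{2\varepsilon}+\frac12\log\frac\Delta{4\varepsilon}\ge\frac\lambda{8\sigma}\log\frac\Delta\varepsilon.$$

For part (a), the condition $k\le cLl/\sigma^2$ with $c\le c_0/4$ ensures $\lambda\ge2\sigma$. Multiplying by $k$ and using $k\lambda=\sqrt{c_0kLl}$ gives the claim.

For part (b), take $k=\lceil1/(c_0\eta^2Ll)\rceil$. Since $\eta\le1/M$, we have $k\ge l/L$ and $\lambda\ge c_0\eta Ll/\sqrt2$. The latter is at least $2\sigma$ when $C$ is large. Moreover $k\lambda\eta\ge1$, so every block with $k$ steps is complete. Each epoch then has at most one incomplete block, and the term $8\,\mathbb ET/k$ disappears from (B.6). The claim follows. □

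## C Analysis for Section 6

*Proof of Lemma 6.2.* Write $D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$ and $g_i=\nabla f_i(x)-\nabla f_i(z)$. The function $f_i+\frac l2\|\cdot\|^2$ is convex and $(L+l)$-smooth. By [12, Theorem 2.1.5],

$$\|g_i+l(x-z)\|^2\le2(L+l)\Big(D_{f_i}(x,z)+\frac l2\|x-z\|^2\Big).$$

Convexity of $f$ gives $\mathbb E_i\langle g_i,x-z\rangle\ge D_f(x,z)$. Expanding the square and averaging, we get

$$\mathbb E_i\|g_i\|^2\le2LD_f(x,z)+Ll\|x-z\|^2.$$

Apply this to both $x$ and $\tilde x$, with $z=(x+\tilde x)/2$:

$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(\tilde x)\|^2\le4L\big(f(x)+f(\tilde x)-2f(z)\big)+Ll\|x-\tilde x\|^2.$$

By convexity of $\Psi$ we may replace $f$ by $F$ on the right. Finally, $F(z)\ge F(x^*)$. □

*Proof of Theorem 6.1.* Let $\xi_t$ be the gradient estimator at step $t$. Put $e_t=\mathbb EF(x_t)-F(x^*)$ and $V_t=\mathbb E\|\xi_t-\nabla f(x_t)\|^2$. We use the one-step inequality of [1, Lemmas A.1 and D.1], which needs only that $f$ is convex and $L$-smooth. For $\eta L\le1/2$ and any point $z$ determined before step $t$, it gives

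$$\mathbb E\|x_{t+1}-z\|^2\le\mathbb E\|x_t-z\|^2-2\eta\,\mathbb E[F(x_{t+1})-F(z)]+2\eta^2V_t.\tag{C.1}$$

Let $E_s$ and $W_s$ be the sums of $e_t$ and $V_t$ over the steps of epoch $s$. Let $E$ and $W$ be their totals, and let $D=\max_{t\le T}\mathbb E\|x_t-x^*\|^2$. Summing (C.1) with $z=x^*$ gives

$$D\le R^2+2\eta^2W,\qquad\eta E\le\eta\Delta+R^2/2+\eta^2W.\tag{C.2}$$

Summing it from time $p$ with $z=x_p$ gives

$$\mathbb E\|x_t-x_p\|^2\le2\eta(t-p)e_p+2\eta^2\sum_{j=p}^{t-1}V_j.\tag{C.3}$$

A variance is at most a second moment, so Lemma 6.2 bounds each $V_t$. Call epoch $s\ge2$ *flat* if $m_{s-1}=\bar m$. The epochs that are not flat have total length at most $3\bar m$. For them we use $\mathbb E\|x_t-\tilde x\|^2\le4D$ and the convexity of $F$:

$$W_1\le4LE_1+4Lm_1\Delta+4Ll\,m_1D,\qquad W_s\le4LE_s+4L\gamma E_{s-1}+4Ll\,m_sD.$$

In a flat epoch, averaging (C.3) over $p$ in the previous epoch gives $\mathbb E\|x_t-\tilde x\|^2\le4\eta E_{s-1}+2\eta^2(W_{s-1}+W_s)$. Hence

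$$W_s\le4L(E_s+E_{s-1})+Ll\,\bar m\big(4\eta E_{s-1}+2\eta^2(W_{s-1}+W_s)\big).$$

These bounds also hold if the last epoch is cut short. Add them, and use $\eta L\le\frac1{64}$, $8\gamma\eta L\le\frac14$ and $\eta^2Ll\bar m\le\frac1{100}$:

$$\eta^2W\le\tfrac1{16}\eta m_1\Delta+0.29\,\eta E+0.12\,D+0.04\,\eta^2W.$$

Substituting (C.2) gives $0.43\,\eta^2W\le0.36\,\eta m_1\Delta+0.27R^2$, so $\eta^2W\le\eta m_1\Delta+R^2$. By (C.2) again, $E\le2(m_1\Delta+R^2/\eta)$. Convexity of $F$ finishes the proof. □

## D Analysis for Section 7

*Proof of Theorem 7.1.* We begin with the upper bounds, reading $1/0$ as $\infty$.

For (a), run Algorithm 1 with

$$m_1=1,\qquad T=\Big\lceil\frac{3R^2}{\eta\varepsilon}\Big\rceil,\qquad\bar m=\Big\lfloor\min\Big\{T,\frac1{100\eta^2Ll}\Big\}\Big\rfloor.$$

The initial error is at most $LR^2/2$, so Theorem 6.1 gives error at most $\varepsilon$. There are at most $2+\log_\gamma T+T/\bar m$ epochs, and $\log\gamma=\Theta(\log\frac1{\eta L})$. This gives (1.3).

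In the strongly convex case we may take $R^2=2\Delta/\sigma$. With $m_1=\bar m=\lfloor\min\{\frac1{\eta\sigma},\frac1{100\eta^2Ll}\}\rfloor$ and $T=\lceil\frac{12}{\eta\sigma}\rceil$, Algorithm 1 halves the expected error. Restarting it from its output gives the cost

$$O\Big(\Big(n+\frac1{\eta\sigma}+\frac{n\eta Ll}\sigma\Big)\log\frac\Delta\varepsilon\Big),$$

which proves the upper bound in (c).

For (b) and (d), take $\eta=1/(64\max\{L,\sqrt{nLl}\})$. This is at most $1/(64M)$ because $l\le nL$. If $l\ge L/\sqrt n$, then $1/(\eta L)\ge n^{1/4}$, so the logarithmic term of (1.3) is $O(n+LR^2/\varepsilon)$.

We turn to the lower bounds. It suffices to force each term on some instance. In (a) and (b), we apply Fact 3.2 and Theorem 5.1 with $\Delta=4\varepsilon$ and $\sigma=8\varepsilon/R^2$. Strong convexity then guarantees $\|x^\phi-x^*\|\le R$.

*Terms that count steps.* Fact 3.2 forces $\Omega(\frac1{\eta\sigma}\log\frac\Delta\varepsilon)$ at step length $\eta$. It forces $\Omega(\frac M\sigma\log\frac\Delta\varepsilon)$ for adaptive steps.

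*Terms that count full gradients and do not involve $l$.* In Theorem 4.1, take the largest $d\ge0$ with $\frac{LR^2}{11}(10^{-6}\eta L)^{2d}\ge2\varepsilon$. A rule that reaches error $\varepsilon$ has $S>d$ with probability at least $1/2$. Hence

$$\mathbb ES\ge\frac{d+1}2=\Omega\Big(1+\frac{\log(LR^2/\varepsilon)}{\log(2/\eta L)}\Big).$$

This gives the first two terms in (a). With $R^2=2\Delta/L$, it gives the first term in (c). In (b), a run with no epoch outputs $x^\phi$, which forces the term $n$. In (d), the term $n$ is dominated when $n\le cLl/\sigma^2$.

*Terms that involve $l$.* These vanish if $l=0$. If $n<C\max\{L/l,l/L\}$, then $nLl<CM^2$, and they are dominated by the terms that count steps. Otherwise Theorem 5.1 is available.

In (a) and (c), apply Theorem 5.1(b) if $\eta Ll\ge C\sigma$. If not, then $n\eta Ll/\sigma=O(n)$, and the term is already accounted for. In (b) and (d), apply Theorem 5.1(a) with $k=n$ if $n\le cLl/\sigma^2$. This condition is assumed in (d). If it fails in (b), then $\sqrt{nLl}/\sigma=O(n)$, which is again accounted for. □
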